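# A Cube-Root Law for Message Passing in Rumor Source Detection on Finite Regular Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an infinite regular tree, the most likely source of a rumor can be found by passing counts along the edges. On a finite tree the rumor may reach end vertices, and for snapshots with many of them the known counting algorithms are heuristics. How much communication does a guarantee require? We answer this up to polylogarithmic factors, for worst-case snapshots of the Susceptible-Infectious model on finite regular trees of fixed degree. With $n$ infected vertices, at most $q$ of them end vertices, $O((q+1)^{1/3}\log^4 n)$ bits per edge suffice to compute every likelihood within a factor $1+1/n$, if local computation is unrestricted. Conversely, on some tree with at most $q$ vertices, finding a vertex with at least half the maximum likelihood takes $\Omega((q/\log q)^{1/3})$ bits on some edge. This holds for randomized asynchronous algorithms with unlimited interaction that know the underlying tree. An algorithm restricted to polylogarithmically many bits per edge, and as many candidates, can be forced to lose a factor $\exp(q/\operatorname{polylog}q)$ in likelihood.**

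## I. Introduction

A rumor that travels through a network leaves behind a set of infected vertices, and one would like to recover its origin from this set. Message passing is an attractive way to do so, because each vertex only has to summarize its own part of the network for a neighbor. Its usefulness depends on how short these summaries can be.

Shah and Zaman [1] showed that on an infinite regular tree the maximum likelihood (ML) estimator is the rumor center, which is determined by subtree sizes. Khim and Loh [2] obtained confidence sets of bounded size in the same setting. Yu, Tan and Fu [3] observed that the rumor center loses its optimality on a finite tree once the rumor reaches a leaf, which they call an *end vertex*. For one end vertex they located the ML estimator on the path from the centroid to that vertex. For several they proposed a heuristic that passes counts of end vertices and returns a list of candidates. The sequel [4] treats an irregular vertex or a cycle, and keeps this heuristic for several end vertices. Yu and Tan [5] work with a known observation time and give a message-passing algorithm that is optimal on starlike trees.

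These works leave open whether a better choice of short messages could carry a guarantee for many end vertices. Sending whole subtrees certainly works, at a cost of $O(n)$ bits per edge. We know of no earlier sublinear bound with a likelihood guarantee for arbitrarily many end vertices, and of no earlier lower bound that grows with their number.

Several of our tools are borrowed. The likelihood recursion appears in [5]. Reducing from two-party communication across a cut is standard in distributed computing [6], and we use the set disjointness bound of [7], [8]. The weights in our construction are a discrete equilibrium measure in the spirit of [9]. The algorithm uses the adaptive partitions of Birman and Solomjak [10] and a boundary-point argument from the theory of starlike functions [11]. It accounts for errors on a logarithmic scale, as in [12].

### A. Our Contributions

The degree is fixed throughout, and all bounds concern worst-case snapshots.

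- We prove that the exact likelihood messages satisfy a form of log-concavity in a complex sector (Lemma 1). This compresses them to $(q+1)^{1/3}\operatorname{polylog}n$ bits with negligible loss (Theorem 1). We bound communication only, not running time.
- We construct a finite regular tree on which the exponent $1/3$ cannot be lowered by randomization, by interaction, or by knowledge of the tree (Theorem 2).
- We show that an algorithm using $B$ bits per edge and returning $K$ candidates cannot guarantee a likelihood factor $e^{\alpha}$ unless $\alpha+\ln q=\Omega(q/(B+K)^3)$. This applies to every refinement of the counting heuristic of [3] that keeps its messages and its list short.

TABLE I. NOTATION

| Notation | Remark |
|---|---|
| $G$, $G_n$ | Underlying tree, and infected subtree with $n$ vertices |
| $d$, $\beta$ | Degree of the non-end vertices, and $d-2$ |
| $q$ | Upper bound on the number of end vertices in $G_n$ |
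| $F$, $\psi$, $\kappa$ | Profile of a branch, $\ln F$, and $-\psi''$ |
| $L(v)$ | Likelihood of $v$, up to a common factor |

## II. Preliminaries of Likelihoods and Message Passing

Fix $d\ge3$. Implicit constants depend only on $d$. A *finite regular tree* $G$ has all degrees equal to $d$ or $1$, and its vertices of degree $1$ are the end vertices. The rumor starts at one vertex and crosses each edge after an independent exponential delay of rate $1$. The snapshot $G_n$ consists of the first $n\ge2$ infected vertices, and $P(G_n|v)$ is its probability when $v$ is the source. We exclude the case $G_n=G$, in which all likelihoods are equal.

**Definition II.1.** Let $u$ be a neighbor of an infected vertex $v$. The *branch* $u\to v$ is the component of $G-v$ containing $u$. Suppose the rumor enters it from $v$. Its *profile* $F_{u\to v}(t)$ is the probability that, $t$ time units after $v$ is infected, the infected vertices of the branch are exactly those belonging to $G_n$.

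An uninfected branch has profile $e^{-t}$. If $u$ is infected, conditioning on the first delay gives

$$F_{u\to v}(t)=\int_0^t e^{-(t-r)}f(r)\,dr,\qquad f=\prod_{u'\sim u,\ u'\ne v}F_{u'\to u}.\tag{1}$$

We call $f$ the *product at* $u$. Let $b\ge1$ be the number of edges leaving $G_n$. Once the process reaches $G_n$, it stays there for a mean time $1/b$. Hence

$$P(G_n|v)=bL(v),\qquad L(v)=\int_0^\infty\prod_{u\sim v}F_{u\to v}(t)\,dt.\tag{2}$$

The *remaining time* of a vertex is the observation time minus its infection time.

**Example 1.** In the five-vertex example of [3], $d=3$ and $b=5$. Two branches at $v_1$ have profile $e^{-t}(1-e^{-t})$. The third contains the end vertex and has profile $e^{-t}(t-1+e^{-t})$. Then (2) gives $P(G_5|v_1)=34/720$, the value found there by listing spreading orders.

**Definition II.2.** In a *message-passing algorithm*, every vertex knows $d,n,q$, its degree, and which of itself and its neighbors are infected. An arbitrary infected vertex is designated as the root. Vertices exchange nonempty bit strings along edges. There is no clock, and the algorithm must work for every order of delivery. Local computation is unrestricted. The *cost* is the maximum total number of bits that cross one edge. The output is a set of vertices that mark themselves.

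## III. Short Messages for Trees with Multiple End Vertices

### A. Shape of a Profile

Integration is known to preserve log-concavity [13]. It also preserves the following stronger property, which controls a profile away from the real axis.

**Lemma 1.** *The profile $F$ of a branch with $s\ge1$ infected vertices is entire, and*

$$|F(t+w)|\le F(t)\exp\big(\psi'(t)\operatorname{Re}w\big)\qquad(t>0,\ |\operatorname{Im}w|\le\operatorname{Re}w).\tag{3}$$

*Moreover, $\kappa$ is nonnegative and nonincreasing, and $-1\le\psi'(t)\le s/t$.*

*Proof.* Consider the entire functions that are positive on $(0,\infty)$ and satisfy (3). They include $e^{\pm t}$ and the constant $1$, and are closed under products. By (1), it suffices to prove closure under $g\mapsto g_1(t)=\int_0^tg$.

Real $w$ in (3) shows that $h=g'/g$ is nonincreasing. Therefore $h(t)g_1(t)\le\int_0^tg'\le g(t)$. The function $\mu=g_1/g$ thus satisfies $\mu(0)=0$ and $\mu'=1-h\mu\ge0$.

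Every $z$ in the sector satisfies $|1+z|\le e^{\operatorname{Re}z}$, because $1+2x+2x^2\le e^{2x}$ for $x\ge0$. Fix such a $z$ and integrate $g$ along $\gamma(r)=r+z\mu(r)$, $0\le r\le t$. On this path,

$$|g(\gamma(r))|\le g(r)e^{h\mu\operatorname{Re}z},\qquad|\gamma'(r)|\le e^{(1-h\mu)\operatorname{Re}z}.$$

Hence $|g_1(t+z\mu(t))|\le e^{\operatorname{Re}z}g_1(t)$. Taking $z=w/\mu(t)$ gives (3) for $g_1$.

Real $w$ gives $\psi''\le0$. For $w=x(1+\mathrm i)$, inequality (3) reads $-x^3\psi'''(t)/3+O(x^4)\le0$, so $\psi'''\ge0$. Finally, $e^tF(t)$ is nondecreasing by (1). Substituting $r=tx$ in (1) shows inductively that $F(t)/t^s$ is nonincreasing. □

A function with monotone second derivative is approximated well by few quadratic pieces, and this is the origin of the cube root. Inequality (3) turns the rough approximation into a very accurate one at polylogarithmic cost.

Let $0<\epsilon\le1/2$, and assume without loss of generality that $q\le n$. Put

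$$\Lambda=\ln(n/\epsilon),\qquad\delta=\epsilon/(2n),\qquad T=4q+2+2\ln(4n/\epsilon).$$

We identify a branch with its rooted tree of infected vertices, with the end vertices labeled. This determines its profile.

**Lemma 2.** *Branches with between $1$ and $n$ infected vertices, at most $q$ of them end vertices, can be given codes of $O((q+1)^{1/3}\Lambda^4)$ bits as follows. Two branches with the same code have the same numbers of infected vertices and of infected end vertices, and their log-profiles differ by at most $\delta$ on $(0,T]$.*

### B. Message-Passing Algorithm

For each code that occurs, fix one branch with that code as its *representative*. Decoding to an actual branch keeps Lemma 2 applicable at the next vertex, so errors only add up.

> **Algorithm 1** Computing all likelihoods
>
> **Step 1:** For each infected neighbor $v$, an infected vertex $u$ waits for the codes from its other infected neighbors. It attaches their representatives below a copy of itself and sends the code of the resulting branch to $v$.
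>
> **Step 2:** Each infected vertex evaluates (2), using the profiles of the representatives and stopping the integral at $T$. It obtains $b$ from the counts in the codes.
>
> **Step 3:** The logarithms of these estimates are rounded down to multiples of $\epsilon$. Their maximum is passed up to the root, and a token is passed down to one vertex attaining it.
>
> **Output:** The vertex holding the token.

**Theorem 1.** *On every finite regular tree, Algorithm 1 has cost $O((q+1)^{1/3}\ln^4(n/\epsilon))$. Every infected vertex $v$ learns $P(G_n|v)$ within a factor $e^{\pm\epsilon}$, and the output has at least $e^{-3\epsilon}$ times the maximum likelihood.*

The proofs of Lemma 2 and Theorem 1 are in the appendix.

## IV. Trees That Require Long Messages

**Theorem 2.** *There is $c=c(d)>0$ such that, for every $q>d$ and $\alpha\ge0$, some finite regular tree $G$ with at most $q$ vertices has the following property. Suppose an algorithm has cost at most $B$ and marks at most $K$ vertices. Suppose that, for every snapshot in $G$, with probability at least $2/3$ it marks a vertex with at least $e^{-\alpha}$ times the maximum likelihood. Then*

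$$B+K\ge c\left(\frac{q}{\alpha+\ln q}\right)^{1/3}.$$

*This holds even if all vertices know $G$ and share random bits.*

For comparison, every infected vertex has likelihood at least $(dn)^{-n}$. Marking an arbitrary vertex therefore achieves $\alpha=O(q\ln q)$ on this tree. With polylogarithmic $B$ and $K$, no algorithm improves that value of $\alpha$ by more than a polylogarithmic factor.

The proof encodes two strings $x,y\in\{0,1\}^m$ in the snapshot. A one in position $j$ raises a certain profile within the $j$th of $m$ time windows. A long path then supplies, for each window, a candidate source that is sensitive to that window. These candidates are almost tied, so the winner reveals a common one of $x$ and $y$.

### A. The Underlying Tree

Choose a small constant $c_1$ and a large constant $C_0$, both depending only on $d$. Put

$$a=\lceil2\alpha+C_0\ln q\rceil,\quad m=\lfloor c_1(q/a)^{1/3}\rfloor,\quad\Delta=2000am,\quad\ell=\Delta^2/a,\quad M=5000\ell.$$

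We may assume that $m$ is large, since otherwise Theorem 2 follows from $K\ge1$. Write $X\lesssim Y$ for $X\le q^{O(1)}Y$, and $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Implicit constants do not depend on $C_0$.

For $1\le j\le m$ define

$$c_j=\ell+(20j-10)\Delta,\qquad I_j=[c_j-10\Delta,\,c_j+10\Delta),\qquad\lambda_j^\pm=c_j\pm6\Delta.$$

The *windows* $I_j$ partition $[\ell,1.01\ell)$. We describe a skeleton of maximum degree $3$. The tree $G$ is obtained by attaching end vertices until every skeleton vertex has degree $d$.

- A *leg* of length $p$ is a path of $p$ vertices, rooted at one end.
- A *fork* with parameter $\lambda$ is a vertex with two legs below it. Their lengths are $\lambda,\lambda$ in an *even* fork and $\lambda-\Delta,\lambda+\Delta$ in an *uneven* fork.
- A *switch* is a vertex with an even and an uneven fork of the same parameter below it.
- A *unit* is a vertex with a switch and a leg of length $M$ below it.
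- A *rack* is a path of $4m$ vertices, rooted at one end, with a unit below each. The first $2m$ units have parameters $\lambda_1^-,\lambda_1^+,\dots,\lambda_m^-,\lambda_m^+$, and so do the last $2m$.
- The *spine* is a path $u_0,\dots,u_W$. The roots of a left and a right rack are joined to $u_0$ and $u_W$. From left to right, the spine edges form *blocks* $0,\dots,k$ of sizes $w_0,\dots,w_k\ge1$, chosen below. A vertex shared by two blocks is a *junction*.

In our snapshots, one fork of each switch is uninfected together with its end vertices. One fixed end vertex at each junction is also uninfected. Everything else is infected, and $u_0$ is the designated root.

A switch is in *standard position* if its infected fork is the even one for parameter $\lambda_j^-$, or the uneven one for parameter $\lambda_j^+$. All switches of the right rack are in standard position. In the left rack, the two switches of index $j$ among the last $2m$ units are reversed exactly when $x_j=1$. Those among the first $2m$ units are reversed exactly when $y_j=1$. The numbers of infected vertices and of infected end vertices do not depend on $x,y$.

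From now on, $F$ is the profile of a rack in standard position, and $\psi,\kappa$ refer to it. The left rack has profile $F_{xy}$, and we put $\Gamma=F_{xy}/F$. A hat denotes the Laplace transform. Set

$$k=\lceil\psi'(\ell)\rceil+1,\qquad W=5M(k+1).$$

A rack has $O(mM)$ vertices, so Lemma 1 gives $k=O(m)$. Thus $|G|=O(am^3)$, and $|G|\le q$ for small enough $c_1$.

### B. Impact of the Switches

Let $\sigma_\lambda(t)$ be the log-profile of a switch with its uneven fork infected, minus its log-profile with the even fork infected. Let

$$a_\lambda=\ln\frac{(\lambda-\Delta)!\,(\lambda+\Delta)!}{(\lambda!)^2}.$$

**Lemma 3.** *Over the parameters $\lambda_j^\pm$, the number $a_\lambda$ decreases with $\lambda$ and lies in $[0.99a,a]$. We have $-a_\lambda\le\sigma_\lambda(t)\le0$ for all $t>0$, and*

$$\sigma_\lambda(t)=-a_\lambda\mathbf 1_{t<\lambda}+O\!\left(\frac{\Delta}{|t-\lambda|}\right)\qquad\text{if }|t-\lambda|\ge3\Delta.$$

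Each switch therefore contributes a step, and two opposite steps form a bump.

**Lemma 4.** *Let $\Pi=(M^22^{-M})^{4m-1}$.*

1. *We have $\kappa\ge1/\Delta$ on $(0,2\ell]$ and $\psi'>0$ on $(0,1.5\ell]$.*
2. *The profile of a unit, in either position, is at most $M^22^{-M}$. Also $\Pi\le e^M\hat F(0)$, and $0\le-(\ln\hat F)'\le3M$ on $[0,\infty)$.*
3. *We have $\Gamma\lesssim e^{a(x_j+y_j)}$ on $I_j$, and $\Gamma\lesssim1$ outside the windows. If $x_j=y_j=1$ and $|t-c_j|\le2\Delta$, then $\Gamma(t)\gtrsim e^{1.96a}$.*

### C. Location of the ML-Estimator

The likelihood along the spine is governed by a logarithmic potential. For $0\le\theta\le k$ and integers $0\le i\le k$, put

$$V(\theta)=\ln\hat F(\theta)+\ln\hat F(k-\theta),\qquad U(\theta)=V(\theta)-\sum_{j=0}^kw_j\ln(1+|\theta-j|),\qquad Z_i=e^{U(i)}.$$

**Lemma 5.** *There are positive integers $w_0,\dots,w_k$ with sum $W$, and a number $Z$, such that $Z_i\approx Z$ for $0<i<k$ and $Z_0\approx Z_k\approx e^{-M}Z$.*

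We fix these block sizes. Call $j$ a *common index* if $x_j=y_j=1$.

**Lemma 6.** *Each infected vertex $v$ can be assigned a set $J(v)$ of at most two indices, independent of $x,y$ and empty in the left rack, such that:*

1. *If $J(v)$ contains no common index, then $L(v)\lesssim e^aZ$.*
2. *If a common index exists, then some spine vertex $v$ has $L(v)\gtrsim e^{1.96a}Z$.*

Lemmas 3–6 and Theorem 2 are proved in the appendix.

## V. Conclusion

On finite regular trees of fixed degree, approximate ML source detection with $q$ end vertices costs $q^{1/3}$ bits per edge in the worst case, up to factors polylogarithmic in the size of the snapshot. Passing a few counts thus gives almost no worst-case likelihood guarantee when the number of end vertices is comparable to the size of the snapshot.

Our hard snapshots are specially constructed, so this does not conflict with the good simulated performance reported in [3]. Algorithm 1 relies on a table of representatives that we do not know how to handle efficiently. It would be useful to reach the same cost in polynomial time, and to determine the cost for typical snapshots.

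## Appendix

### A. Proof of Lemma 2

Let the branch have $s$ infected vertices. The code begins with $s$ and the number of infected end vertices.

Put $\zeta=1-e^{-\beta t}$ and $H(\zeta)=e^tF(t)$. An uninfected branch has $H=1$, and an infected end vertex has $H=(1-\zeta)^{-1/\beta}-1$. Otherwise (1) becomes

$$H'=\beta^{-1}\prod_{\text{children }u'}H_{u'},\qquad H(0)=0.$$

Thus $H$ is a power series with nonnegative coefficients that converges in the unit disc. Its leading term is $\eta\zeta^s$, with $\eta=\beta^{-s}/\prod_us_u$. Here $s_u$ counts the infected descendants of $u$, including $u$. The number of spreading orders of the branch is $s!/\prod_us_u=\eta\beta^ss!$ [1].

We treat early and late times separately, with dividing point $t_1=8\ln(2n)$.

*Early times.* We show by induction that $\omega=H/(\zeta H')$ is analytic with positive real part in the unit disc. The induction hypothesis shows that $H'$ has no zero other than possibly $0$. So $\omega$ is analytic, and $\omega(0)=1/s$.

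The function $\chi=1+\zeta H''/H'$ has positive real part. Indeed, for an end vertex it is $1+(1+1/\beta)\zeta/(1-\zeta)$. Otherwise it is $1+\sum1/\omega_{u'}$, summed over the infected children. Differentiation gives $\zeta\omega'=1-\omega\chi$.

Suppose $\zeta_0$ is a point of least modulus with $\operatorname{Re}\omega(\zeta_0)=0$. It minimizes $\operatorname{Re}\omega$ on $|\zeta|\le|\zeta_0|$, so $\zeta_0\omega'(\zeta_0)$ is real and nonpositive. Then $\omega=(1-\zeta\omega')/\chi$ has positive real part at $\zeta_0$, a contradiction.

By Carathéodory's inequality, the Taylor coefficients of $1/\omega=\zeta H'/H$ have modulus at most $2s$. Therefore $\ln(H/(\eta\zeta^s))$ is analytic in the disc, with modulus at most $-2s\ln(1-|\zeta|)$.

The values of $\zeta$ for $t\le t_1$ are covered by $O(\ln n)$ intervals $[1-2^{-j},1-2^{-j-1}]$. On the concentric disc of radius $2^{-j-1}$, our function is $O(n\ln n)$. By Cauchy's estimate, $O(\Lambda)$ scaled Taylor coefficients of $O(\Lambda)$ bits each determine it on the interval within $\delta/4$. We record these, and $\ln\eta=O(n\ln n)$ within $\delta/4$. This takes $O(\Lambda^3)$ bits.

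*A curvature bound.* After $j<s$ steps of a spreading order in the branch, suppose $e_j\le q$ end vertices are infected. The number of edges along which the rumor can advance is then

$$b_j=1+\beta j-(\beta+1)e_j\ge\max\{1,\beta(j-2q)\}.$$

Hence $\prod_{j<s}b_j\ge\beta^ss!/(\beta n)^{2q+1}$. Now $F(t)$ is at most the probability that the first $s$ infections in the branch are the prescribed ones. Summing over orders gives $F(t)\le\eta(\beta n)^{2q+1}$.

At $t_0=\ln(2n)$ we have $F(t_0)\ge e^{-t_0}\eta\zeta^s\ge\eta/(4n)$. Concavity of $\psi$ now gives $\psi'(t)=O((q+1)\ln n/t)$ as an upper bound for $t\ge2t_0$. Since $\kappa$ is nonincreasing and $\psi'\ge-1$,

$$\kappa(t)\le\frac2t\big(\psi'(t/2)-\psi'(t)\big)=O\!\left(\frac{(q+1)\ln n+t}{t^2}\right)\qquad(t\ge4t_0).\tag{4}$$

*Late times.* Cover $[t_1,T]$ by $O(\Lambda)$ intervals $[A,2A]$ with $t_1\le A\le T$. By (4), $\kappa(A/2)\le\nu/A^2$ for some $\nu=O((q+1)\Lambda)$ with $\nu\ge1$.

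Split $[A,2A]$ into four equal pieces. Bisect a piece of length $\rho$ whenever $\kappa$ varies by more than $\rho^{-2}$ on the concentric interval of length $4\rho$, and repeat. These enlarged intervals lie in $[A/2,\infty)$, and those of one length overlap at most fourfold. As $\kappa$ is monotone, at most $\min\{2^j,4\nu4^{-j}\}$ pieces of length $A2^{-j}$ are bisected. The final partition therefore has $O(\nu^{1/3})$ pieces, and its bisection tree takes $O(\nu^{1/3})$ bits.

Consider a final piece with midpoint $t_*$ and length $\rho$. Let $Q$ be the quadratic Taylor polynomial of $\psi$ at $t_*$, and let $E=\psi-Q$. Within distance $2\rho$ of $t_*$ we have $|E''|\le\rho^{-2}$, $|E'|\le2/\rho$ and $|E|\le2$.

A point $z$ with $|z-t_*|\le\rho$ can be written as $z=r+h(1\pm\mathrm i)$, with $0\le h\le\rho$ and $|r-t_*|\le2\rho$. Since $(1\pm\mathrm i)^2$ is purely imaginary, $\operatorname{Re}Q(z)=Q(r)+hQ'(r)$. So (3) gives

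$$|F(z)e^{-Q(z)}|\le\exp\big(E(r)+hE'(r)\big)\le e^4.$$

The Taylor coefficients of $Fe^{-Q}$ in the variable $(z-t_*)/\rho$ are thus at most $e^4$ in modulus. On the piece itself, this variable has modulus at most $1/2$ and $Fe^{-Q}\ge e^{-2}$. Hence $O(\Lambda)$ coefficients of $O(\Lambda)$ bits each determine $E$ there within $\delta/4$.

Finally, $\ln\eta-2T-1\le\psi(t_*)\le0$, $|\psi'(t_*)|\le n$ and $\kappa(t_*)\le\nu$. So $O(\Lambda)$ further bits determine $Q$ on the piece within $\delta/4$.

The code has $O(\nu^{1/3}\Lambda^3)$ bits in all. It determines $\psi$ on $(0,T]$ within $\delta/2$. □

### B. Proof of Theorem 1

Consider a branch with $s$ infected vertices. We claim that the representative of its message has the correct two counts, and that its log-profile is within $s\delta$ of the true one on $(0,T]$. This follows by induction. In (1), products add the logarithmic errors, the integral does not increase them, and encoding adds at most $\delta$.

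Step 2 therefore obtains the truncated integral within a factor $e^{\pm\epsilon/2}$. It also obtains $b=2+\beta n-(\beta+1)q'$ exactly, where $q'$ is the number of infected end vertices.

The fraction of $L(v)$ lying beyond $T$ is the conditional probability, given that the process visits $G_n$, that it leaves $G_n$ after time $T$. This follows from the memorylessness of the last holding time. Given the spreading order, the exit time is a sum of independent exponentials with rates $b_j\ge\max\{1,j-2q\}$, $1\le j\le n$. The fraction is thus at most

$$e^{-T/2}\prod_j\Big(1-\frac1{2b_j}\Big)^{-1}\le\exp\Big(-\frac T2+2q+1+\ln n\Big)=\frac\epsilon4.$$

This proves the accuracy of Step 2. The rounding in Step 3 loses at most another factor $e^\epsilon$. Since $|\ln P(G_n|v)|\le n\ln(dn)$, that step costs $O(\Lambda)$ bits per edge. □

### C. Proof of Lemma 3

We have $a_\lambda=\sum_{h=1}^\Delta\ln\big(1+\Delta/(\lambda-\Delta+h)\big)$. This decreases with $\lambda$ and lies between $\Delta^2/(\lambda+\Delta)$ and $\Delta^2/(\lambda-\Delta)$. As $\lambda\pm\Delta\in[\ell,1.01\ell]$, the first assertion follows.

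*Legs.* Let $C_p$ be the profile of a fully infected leg of length $p$, with $C_0=1-e^{-t}$. Put $\phi(t)=\int_0^t(1-e^{-r})^\beta dr$. This function is convex, and $t-\beta\le\phi(t)\le t$. By (1), the functions $g_p=e^tC_p$ satisfy $dg_p/d\phi=g_{p-1}$. Hence

$$C_p(t)=\frac{e^{-t}\phi(t)^p}{p!}N(p),\qquad N(p)=\int_0^te^{r-p\xi(r)}dr,\qquad\xi(r)=-\ln\Big(1-\frac{\phi(r)}{\phi(t)}\Big).\tag{5}$$

Let $\rho_\lambda=C_{\lambda-\Delta}C_{\lambda+\Delta}/C_\lambda^2$. The Cauchy–Schwarz inequality for $N$ gives $\ln\rho_\lambda\ge-a_\lambda$.

The function $g_0$ is log-concave in $\phi$, because $d\ln g_0/d\phi=(1-e^{-t})^{-\beta-1}$ decreases. Integration preserves this property, so every $g_p$ is log-concave in $\phi$. For $g_{p+1}$ this says $g_{p+1}g_{p-1}\le g_p^2$. Thus $C_p$ is log-concave in $p$, and $\ln\rho_\lambda\le0$.

For real $p>t$, take expectations under the density proportional to $e^{r-p\xi(r)}$ on $(0,t)$. Integrating the derivative of $re^{r-p\xi(r)}$ gives $p\,\mathbb E[r\xi']=1+\mathbb Er$. Since $\xi$ is convex and $\xi(0)=0$, we have $r\xi'\ge\xi$. Also $r\le\phi(r)+\beta\le t\xi+\beta$. Therefore

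$$-(\ln N)'(p)=\mathbb E\xi\le\frac{1+\beta}{p-t}.$$

As $N$ decreases, for $t<\lambda-\Delta$ we obtain

$$\ln\rho_\lambda(t)\le-a_\lambda+\ln\frac{N(\lambda-\Delta)}{N(\lambda)}\le-a_\lambda+\frac{(1+\beta)\Delta}{\lambda-\Delta-t}.$$

*Switches.* By (1), $e^{\sigma_\lambda(t)}$ is a weighted average of the values $\rho_\lambda(r)$ with $r\le t$. This proves all remaining assertions except the one for $t\ge\lambda+3\Delta$.

The uninfected fork contributes $e^{-r}$ to (1). The profile $S$ of a switch therefore satisfies

$$e^tS(t)=\mathbb E(t-Y)_+.\tag{6}$$

Here $Y$ is the time the rumor needs, from the switch vertex, to fill the infected fork and the end vertices attached to the switch.

Bound $Y$ by the delay to the fork, plus the larger of the two leg traversal times, plus the largest delay to an end vertex. For either fork this gives

$$\mathbb EY\le1+\big(\lambda+\Delta+2\sqrt{2\ell}\big)+(1+\ln q)\le\lambda+2\Delta.$$

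Also, for the even fork, $Y$ is at least a sum of $\lambda$ unit exponentials, whose standard deviation is at most $\Delta$. For $t\ge\lambda+3\Delta$ we conclude that

$$e^{\sigma_\lambda(t)}\ge\frac{t-\lambda-2\Delta}{t-\lambda+\Delta}.\qquad\square$$

### D. Proof of Lemma 4

*Units.* Put $D(t)=e^{-2t}t^M/M!$. For $\ell\le t\le M/2$ we have $\phi(t)^M=\Theta(t^M)$. We also have $N(M)=\Theta(1)$. Indeed, $M\xi(r)\ge2(r-\beta)$ for all $r$, while $M\xi(r)=O(1)$ for $r\le1$. So (5) gives

$$e^{-t}C_M(t)=\Theta(D(t))\qquad(\ell\le t\le M/2).\tag{7}$$

The left side is log-concave by Lemma 1, and is larger at $5\ell$ than at $4\ell$. It is therefore nondecreasing on $(0,4\ell]$. A Chernoff bound for the $M$ delays along the leg gives $C_M(t)\le e^t2^{-M}$ for all $t$.

The product at the root of a unit is $(1-e^{-t})^{d-3}S(t)C_M(t)$. By (6), $e^tS(t)$ is nondecreasing, is at most $t$, and is at least $1$ for $t\ge1.1\ell$. The unit profile $F_1$ thus satisfies

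$$F_1(t)\le t^2e^{-t}C_M(t)\le\min\{t^2e^{-t},\,M^22^{-M}\}.\tag{8}$$

Restricting (1) to $[t-1,t]$ and using (7) and (8), we get $F_1\approx D$ on $[1.5\ell,M/2]$.

The product at a unit root is nondecreasing on $(0,4\ell]$. Whenever $f$ is nondecreasing on that interval, its transform (1) is nondecreasing and at most $f$ there. By induction, the product at each path vertex of the rack is nondecreasing on $(0,4\ell]$. So is $F$, and there $F$ is at most the product of the $4m$ unit profiles.

*Part 1.* With probability at least $e^{-1}/(4m)!\ge q^{-O(m)}$, the whole rack path is reached within time $1$. Consequently,

$$F(t)\ge q^{-O(m)}D(t)^{4m}\qquad(2\ell\le t\le M/2).\tag{9}$$

Together with the upper bound above, this gives $\psi=4m\ln D+O(m\ln q)$ on $[2\ell,4\ell]$. Since $\kappa$ is nonincreasing,

$$\ell^2\kappa(2\ell)\ge2\psi(3\ell)-\psi(2\ell)-\psi(4\ell)=4mM\ln\tfrac98+O(m\ln q)\ge2000m\ell.$$

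As $\ell=2000m\Delta$, we get $\kappa\ge1/\Delta$ on $(0,2\ell]$. Combined with $\psi'(2\ell)\ge0$, this proves Part 1.

*Part 2.* The first assertion is (8). Stirling's formula gives $D\approx2^{-M}$ on $[M/2-1,M/2]$. By (9),

$$\Pi\le q^{O(m)}2^M\hat F(0)\le e^M\hat F(0).$$

Apply the first bound in (8) to the first unit and the second bound to the others. This yields $F(t)\le\Pi t^3e^{-t}$, so $\int e^{t/2}F(t)\,dt\le96e^M\hat F(0)$. By Jensen's inequality, the density $F/\hat F(0)$ has mean at most $3M$. This mean is $-(\ln\hat F)'(0)$. Since $\ln\hat F$ is convex and decreasing, Part 2 follows.

*Part 3.* Expand $F(t)$ by (1) as an integral over the remaining times of the $4m$ path vertices and the $4m$ unit roots. Normalize the integrand to a probability law. Under this law, given that its parent has remaining time $r_0$, a vertex with product $f$ has remaining time with density proportional to $e^rf(r)$ on $(0,r_0)$. For the root of the rack, $r_0=t$.

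We then have $\Gamma(t)=\mathbb Ee^\Phi$. Each bit $x_j$ or $y_j$ equal to $1$ contributes to $\Phi$ the term

$$\sigma_{\lambda_j^-}(r)-\sigma_{\lambda_j^+}(r'),$$

where $r,r'$ are the remaining times at its two unit roots. Each term is at most $a$, so $\Phi\le2am$.

Call $\min\{r_0,2\ell\}-\min\{r,2\ell\}$ the *loss* at a vertex. Because $f$ is nondecreasing on $(0,2\ell]$, the loss exceeds $h$ with conditional probability at most $e^{-h}$. The sum of the $8m$ losses therefore exceeds $\Delta$ with probability at most $2^{8m}e^{-\Delta/2}\le\frac12e^{-2am}$. This event contributes at most $1$ to $\Gamma(t)$.

Outside it, all remaining times lie in $[\min\{t,2\ell\}-\Delta,\,t]$. Lemma 3 then gives the following.

- The terms from windows lying to the left of $t$ sum to $O(\ln m)$, since their bounds form a harmonic series.
- A term from a window to the right of $t$ is $a_{\lambda_j^+}-a_{\lambda_j^-}$ plus an error. These errors also sum to $O(\ln m)$. The main terms sum to a number in $[-0.02a,0]$, because $a_\lambda$ is monotone with range in $[0.99a,a]$.
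- If $t\in I_j$, the terms of index $j$ sum to at most $a(x_j+y_j)$. If $|t-c_j|\le2\Delta$, the remaining times lie in $[\lambda_j^-+3\Delta,\lambda_j^+-3\Delta]$, so each such term is at least $0.99a-O(1)$.

Adding these estimates proves Part 3. □

### E. Proof of Lemma 5

By Lemma 4, $k\ge2$, and $V$ is convex with $|V'|\le3M$. The sequence $\tilde V(i)=V(i)+M\mathbf 1_{i\in\{0,k\}}$ is therefore convex, with increments at most $4M$ in absolute value.

Over real $w_i\ge0$ with sum $W$, minimize

$$\sum_iw_i\tilde V(i)-\frac12\sum_{i,j}w_iw_j\ln(1+|i-j|).$$

The partial derivatives are $\tilde U(i)=\tilde V(i)-\sum_jw_j\ln(1+|i-j|)$. At a minimizer, $\tilde U(i)=\min\tilde U$ whenever $w_i>0$.

Let $i$ maximize $\tilde U$. The second difference of $-\ln(1+|h|)$ is $-2\ln2$ at $h=0$, and is at least $(k+1)^{-2}$ for $1\le|h|\le k$. If $0<i<k$, then

$$0\ge\tilde U(i-1)-2\tilde U(i)+\tilde U(i+1)\ge-2w_i\ln2+\frac{W-w_i}{(k+1)^2}.$$

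Hence $w_i\ge W/(2(k+1)^2)\ge1$. If $i=0$, then

$$0\ge\tilde U(1)-\tilde U(0)\ge-4M-w_0\ln2+\frac{W-w_0}{k+1},$$

and again $w_0\ge1$. The case $i=k$ is symmetric.

A maximizer of $\tilde U$ thus has positive weight, so $\tilde U$ is a constant, which we call $\ln Z$. Every index is now a maximizer, so every weight is at least $1$.

Round each partial sum $w_0+\dots+w_j$ down to an integer. The new weights are positive integers with sum $W$. By summation by parts, each $\tilde U(i)$ changes by at most the total variation of $j\mapsto\ln(1+|i-j|)$. This is at most $2\ln(k+1)$. □

### F. Proof of Lemma 6

*The likelihood on the spine.* Let the source $v$ be an endpoint of an edge of block $i$. Write $\tau_e$ for the delay of a spine edge $e$, and $j_e$ for its block. Let $R$ and $R'$ be the remaining times at $u_0$ and $u_W$. They satisfy $X=0$, where

$$X=R+\sum_{e\text{ left of }v}\tau_e-R'-\sum_{e\text{ right of }v}\tau_e.$$

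The remaining times of the $k$ junctions add up to $iR+(k-i)R'+\sum_e|i-j_e|\tau_e$. Each junction has one uninfected neighbor. So (1) and (2) give

$$L(v)=\int F_{xy}(R)e^{-iR}\,F(R')e^{-(k-i)R'}\,\Omega\prod_ee^{-(1+|i-j_e|)\tau_e}\,dR\prod_ed\tau_e.\tag{10}$$

Here $R'$ is determined by $X=0$, all variables are positive, and $\Omega$ is the product of the profiles of the infected end vertices attached to the spine. We have $1-qe^{-\min(R,R')}\le\Omega\le1$.

Let $\mathbb P_i$ instead make $R$, $R'$ and the $\tau_e$ independent, with densities proportional to $F(R)e^{-iR}$, $F(R')e^{-(k-i)R'}$ and $e^{-(1+|i-j_e|)\tau_e}$. The product of the normalizing constants is $Z_i$.

For a function $g(R,R')\ge0$, let $\mathcal I(g)$ be (10) with $F_{xy}(R)\Omega$ replaced by $F(R)g(R,R')$. Let $p$ be the density of $X$ under $\mathbb P_i$. Then

$$\mathcal I(1)=Z_i\,p(0),\qquad\mathcal I(g)\le Z_i\,\mathbb E_ig(R,R').\tag{11}$$

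For the inequality, use $R'$ as an integration variable in place of one delay of block $i$, and bound the density of that delay by $1$.

*Concentration.* Let $t_i$ maximize $F(t)e^{-it}$, so that $\psi'(t_i)=i$. Put $\bar t_i=\min\{t_i,1.5\ell\}$. By Lemma 4, $\psi'(\ell-2\Delta)\ge\psi'(\ell)+2>k$, so $t_i\ge\ell-2\Delta$ for every $0\le i\le k$.

The log-density of $R$ is concave, with second derivative at most $-1/\Delta$ on $(0,2\ell]$. Shifting a point below $\bar t_i-\Delta$ to the right by $\Delta$ therefore multiplies the density by at least $e^{\Delta/2}$. The same holds on the other side if $t_i\le1.5\ell$. Thus

$$\mathbb P_i(R<\bar t_i-\Delta)\le e^{-\Delta/2},\qquad\mathbb P_i(R>t_i+\Delta)\le e^{-\Delta/2}\ \text{ if }t_i\le1.5\ell.\tag{12}$$

Applying the first bound with $k-i$ in place of $i$ gives $\mathbb P_i(R'<\ell/2)\le e^{-\Delta/2}$.

Let $J_i$ consist of the indices of the at most two windows meeting $[\bar t_i-\Delta,\bar t_i+\Delta]$. By (12), $R$ falls in some other window with probability at most $2e^{-\Delta/2}$. If $J_i$ contains no common index, Lemma 4 gives

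$$\mathbb E_i\Gamma(R)\lesssim e^a+2e^{2a-\Delta/2}\lesssim e^a.\tag{13}$$

*Part 1.* For a spine vertex $v$, choose a block $i$ incident with it and set $J(v)=J_i$. By (11) and Lemma 5,

$$L(v)\le Z_i\,\mathbb E_i\Gamma(R)\lesssim Z\,\mathbb E_i\Gamma(R).$$

An infected end vertex attached to $v$ receives the same set. Its likelihood is (10) with one factor of $\Omega$ removed, so it obeys the same bound.

Now let the source lie in the right rack, and set $J(v)=J_k$. Choose the unit containing $v$, or any unit if none contains it. Condition on all delays of the rack outside the other $4m-1$ units, including the delay to $u_W$. Those $4m-1$ units and the part of $G$ outside the rack are then independent. The units all match the snapshot with probability at most $\Pi$.

The outside part starts from $u_W$ after a fixed delay, which disappears on integrating over the observation time. Computing as in (10) and using Lemmas 4 and 5,

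$$L(v)\le\Pi\,\hat F_{xy}(k)\prod_j(1+k-j)^{-w_j}=\frac{\Pi}{\hat F(0)}Z_k\,\mathbb E_k\Gamma(R)\lesssim Z\,\mathbb E_k\Gamma(R).$$

For a source in the left rack, set $J(v)=\emptyset$. The same argument gives $L(v)\le\Pi Z_0/\hat F(0)\lesssim Z$. Together with (13), these bounds prove Part 1.

*Part 2.* Let $j$ be a common index and put $i=\lceil\psi'(c_j)\rceil$. Lemma 4 gives $1\le i\le k-1$ and $c_j-\Delta\le t_i\le c_j$. By (12), the event

$$\mathcal E=\{|R-c_j|\le2\Delta,\ R'\ge\ell/2\}$$

fails with probability at most $3e^{-\Delta/2}$ under $\mathbb P_i$.

We next choose $v$ within block $i$. Differentiating $U$ shows that $\mathbb E_iX=-U'(i-)$ when $v$ is the left end of the block, and $\mathbb E_iX=-U'(i+)$ when $v$ is its right end. The function $U$ is convex between consecutive integers. So Lemma 5 gives

$$U'(i+)\le U(i+1)-U(i)\le O(\ln q),\qquad-U'(i-)\le U(i-1)-U(i)\le O(\ln q).$$

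Moving $v$ one step to the right within the block increases $\mathbb E_iX$ by $2$. Some $v$ in the block therefore has $|\mathbb E_iX|=O(\ln q)$. Fix this $v$.

The density $p$ is log-concave, being a convolution of log-concave densities. Among densities with a given absolute mean, the two-sided exponential has the largest entropy. With Jensen's inequality, this gives

$$\ln p(\mathbb E_iX)\ge\mathbb E_i\ln p(X)\ge-\ln\big(2e\,\mathbb E_i|X|\big)\ge-\ln\big(2e(W+6M)\big).$$

Blocks $i-1$ and $i+1$ contribute to $X$ exponentials of rate $2$ with opposite signs. Hence $p(z\pm h)\ge e^{-2h}p(z)$ for all $z$ and $h\ge0$. It follows that $p(0)\gtrsim1$.

For $C_0$ large, (11) now yields

$$\mathcal I(\mathbf 1_{\mathcal E})\ge Z_i\big(p(0)-3e^{-\Delta/2}\big)\gtrsim Z.$$

On $\mathcal E$ we have $\Omega\ge1/2$, and $\Gamma(R)\gtrsim e^{1.96a}$ by Lemma 4. So (10) gives $L(v)\gtrsim e^{1.96a}Z$. □

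### G. Proof of Theorem 2

We use the following result [7], [8]. Suppose two players hold $x,y\in\{0,1\}^m$ and share random bits. To decide whether a common index exists, with error probability at most $1/3$ on every input, they must exchange $\Omega(m)$ bits in the worst case.

Suppose a common index exists. Since $\alpha\le a/2$, Lemma 6 shows that any vertex $v$ with at least $e^{-\alpha}$ times the maximum likelihood has $L(v)\gtrsim e^{1.46a}Z$. Choose $C_0$ so large that $e^{0.46a}$ exceeds the powers of $q$ hidden in that lemma. Then $J(v)$ must contain a common index. In particular, $v$ is outside the left rack.

Cut the middle edge of the left rack's path. Alice, who holds $x$, simulates the side containing the last $2m$ units. Bob, who holds $y$, simulates the rest. Both endpoints of the cut edge are always infected, so each player knows the initial state of every vertex on that player's side.

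They take turns running their sides until no internal message is pending, and then forward the messages that cross the edge. This is a valid order of delivery. It takes $O(B+1)$ bits, including delimiters.

Bob then sends the union $J$ of the sets $J(v)$ over the marked vertices on his side. Alice returns her bits indexed by $J$. They report a common index exactly when they find one in $J$. They are always correct when none exists, and correct with probability at least $2/3$ otherwise.

Suppose $K\le c_2m$ for a constant $0<c_2<1/4$. Then $|J|\le2c_2m$, and the last exchange takes at most $(h_2(2c_2)+2c_2)m+O(1)$ bits, where $h_2$ is the binary entropy. For small $c_2$ and large $m$, this is less than half of the disjointness bound, so $B=\Omega(m)$. In either case,

$$B+K=\Omega(m)=\Omega\!\left(\Big(\frac{q}{\alpha+\ln q}\Big)^{1/3}\right).\qquad\square$$
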